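\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{The Regret of Growing a Tree without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incremental tree search evaluates each node once, when the node is created. Coquelin and Munos \cite{CM07} showed that on a smooth tree such a search can concentrate on the optimal branches. We ask what happens when the tree is arbitrary and only the evaluations are accurate, with bias at most $\delta$ and independent sub-Gaussian noise of scale $\sigma$. After $n$ expansions, best-first search has a worst-case regret per round of order $\delta+\sigma\sqrt{\log n}$. We give an algorithm with regret per round $O(\delta+\sigma\sqrt{\log\log n}+(\delta\sigma^2\log n)^{1/3})$, and we prove that every algorithm suffers $\Omega(\delta+\sigma+(\delta\sigma^2\log n)^{1/3})$, as long as this stays within the range of the values. The bounds match unless the bias is almost zero. The cube root comes from an interaction between the two kinds of error: however small $\delta>0$ and $\sigma>0$ are, there are trees on which a long search must spend nearly all its expansions on nodes of the lowest possible value.
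\end{abstract}

\section{Introduction}

Programs that search very large trees usually build them one expansion at a time and evaluate each new node once, by a rollout \cite{Coulom06} or by a learned value function \cite{Silver17}. Coquelin and Munos \cite[Section 6]{CM07} model this by a {\em growing tree}, recalled in Algorithm \ref{alg:grow}. They bound the effort that their Bandit Algorithm for Smooth Trees spends below each sub-optimal node, and conclude that the search goes essentially to the optimal branch.

\begin{algorithm}[h]
\caption{Growing tree search}\label{alg:grow}
\begin{algorithmic}
\STATE Start from the tree reduced to its root $\circ$, and observe $x_\circ$
\FOR{$t=1$ {\bf to} $n$}
\STATE Choose a leaf $i_t$ of the current tree
\STATE {\bf Expand $i_t$:} add its two children $j,j'$ and observe their rewards $x_j,x_{j'}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two hypotheses enter their analysis. The first is that the reward of a node is a nearly unbiased estimate of its value. The second is smoothness: all the descendants of a deep node have nearly its value, so that their rewards serve as repeated samples of it. The first hypothesis describes the evaluator, which can be improved. The second describes the problem, and fails whenever one late mistake can be fatal. We study what the first hypothesis achieves alone. {\em If the evaluator is accurate, can the search stay among good nodes?}

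We consider an infinite binary tree with unknown values $\mu_i\in[0,1]$, each equal to the larger of the values of the two children. Nothing else is assumed about them. The value of the root is $\mu^*$. The rewards $x_i$ are independent, and for a node $i$ of depth $d$ the mean and the noise $\xi_i\eqdef x_i-\E x_i$ satisfy
\begin{equation}\label{eq:model}
|\mu_i-\E x_i|\le\delta_d,\qquad \E e^{\theta\xi_i}\le e^{\theta^2\sigma^2/2}\quad\mbox{for all real }\theta.
\end{equation}
Here $\sigma>0$ and $\delta\eqdef\delta_0\ge\delta_1\ge\dots\ge0$ are known. The main case is $\delta_d=\delta$ for all $d$. Compared with \cite{CM07}, we bound the bias on both sides, give the noise its own scale, and let the root carry a reward. Our lower bounds use only $0\le\mu_i-\E x_i\le\delta$.

Each expansion is charged the gap of the expanded node, which gives the {\em pseudo-regret}
$$\bar R_n\eqdef\sum_{t=1}^n(\mu^*-\mu_{i_t}).$$
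With exact rewards it can be made zero. We write $\RR_n(\delta,\sigma)$ for the infimum over algorithms, possibly randomized, of the supremum of $\E\bar R_n/n$ over the problems satisfying (\ref{eq:model}) with $\delta_d=\delta$.

Section \ref{sec:greedy} treats best-first search, whose regret per round is of order $\delta+\sigma\sqrt{\log n}$. In Section \ref{sec:repair} we describe a better algorithm, which detects that a good branch has been dropped and goes back for it. Section \ref{sec:lower} contains lower bounds for all algorithms. Together they give, up to absolute constants,
\begin{equation}\label{eq:main}
\begin{split}
\min\big\{1,\ \delta+\sigma+(\delta\sigma^2\log n)^{1/3}\big\}&\lesssim\RR_n(\delta,\sigma)\\
&\lesssim\min\big\{1,\ \delta+\sigma\sqrt{\log\log n}+(\delta\sigma^2\log n)^{1/3}\big\}.
\end{split}
\end{equation}
The two sides have the same order when $\delta\ge\sigma(\log\log n)^{3/2}/\log n$. For example, if $\delta=\sigma$ is small, the regret per round can be kept below a fixed small level for $\exp(\Theta(\sigma^{-3}))$ rounds and no longer, against $\exp(\Theta(\sigma^{-2}))$ for best-first search. We also show that $\RR_n(\delta,\sigma)\to1$ for all fixed $\delta,\sigma>0$. Without noise, the regret per round would stay below $2\delta$ forever.

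The line of work that followed \cite{CM07} has weakened smoothness to a local condition around the optimum \cite{BMSS11,BGV19}, but still relies on it. Analyses of tree search with a biased value oracle allow repeated simulations \cite{SXX20} or a second, more accurate oracle \cite{CC26}. The lower bounds of \cite{CM07,OM24} concern particular algorithms. A single noisy observation per node is the setting of sequential decoding \cite{JB67,Jelinek69}, of the detection of a hidden path \cite{ACHZ08}, and of search with permanently noisy advice \cite{BFKR21}. There one path is correct and all the others are wrong, whereas our difficulty comes from the intermediate values. We take from this literature the use of sums along paths, and the observation of \cite{JB67} that a burst of noise on the correct path forces much useless search. A linear regret whose slope is an amplified bias is known for misspecified linear bandits \cite{LSW20}, where the amplification is due to the dimension. Here it is due to the length of the search. We know of no earlier regret analysis under (\ref{eq:model}) alone.

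\paragraph{Additional notations:} If $j$ descends from $i$, then $(i,j]$ is the path from $i$ to $j$, without $i$. At each node we single out a child of the same value. Following these children from $i$ gives the {\em spine} of $i$, whose first node is $i$ itself. The spine of any node of the current tree contains exactly one leaf. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

Let $\F_t$ be the information available once $i_t$ is chosen and before it is expanded. Given $\F_t$, the rewards strictly below $i_t$ are independent and have their original laws. We call this property {\em freshness}. It allows us to sum probabilities and expectations over the expanded nodes as if these had been fixed in advance.

\section{Best-first search}\label{sec:greedy}

The simplest rule expands a leaf of largest reward. It is also the optimistic rule obtained by adding the same confidence interval to the reward of each leaf.

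\begin{prop}
Best-first search satisfies $\E\bar R_n/n\le2\delta+2\sigma\sqrt{2\log(4n+2)}$. If $\sigma\sqrt{\log n}\le1$, there is a tree with unbiased Gaussian rewards on which $\E\bar R_n/n\ge(1-n^{-1/2+o(1)})\,\sigma\sqrt{\log n}$.
\end{prop}

\begin{proof}
Some leaf always has value $\mu^*$. Hence $\mu^*-\mu_{i_t}\le2\delta+2\xi^*$, where $\xi^*$ is the largest $|\xi_i|$ among the $2n+1$ observed nodes. By freshness, $\E e^{\theta\xi^*}\le(4n+2)e^{\theta^2\sigma^2/2}$ for $\theta>0$. Jensen's inequality with the best $\theta$ gives the upper bound.

For the lower bound, give value $\sigma\sqrt{\log n}$ to the nodes of one branch and value $0$ to all the others. A node of value $0$ has reward at least $-\sigma$ with probability larger than $1/2$. It therefore starts an infinite path of such nodes with a positive absolute probability. If an optimal node has reward below $-\sigma$ and its sibling starts such a path, the optimal node is never expanded. This happens independently at each depth with probability $n^{-1/2-o(1)}$, so at most $n^{1/2+o(1)}$ optimal nodes are expanded in expectation.
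\end{proof}

In this example the accident is easy to notice. A long sequence of high rewards stops abruptly, although every node has a child of the same value. The next algorithm uses this information.

\section{Threshold search with repairs}\label{sec:repair}

Let $n\ge16$ and $\ell\eqdef\log n$. Choose an integer $w\ge\ell^4$, the length of a window, and set
\begin{gather*}
\bar\delta_w\eqdef\frac1w\sum_{d=1}^w\delta_d,\qquad
\varepsilon\eqdef\bar\delta_w+\frac{2\sigma}{\ell},\\
\Delta\eqdef4\delta+3(\bar\delta_w\sigma^2\ell)^{1/3}+3\sigma\sqrt{\log w},\qquad
\tau\eqdef x_\circ-10\Delta.
\end{gather*}
A node $i$ is {\em open} if $x_i\ge\tau$, and {\em closed} otherwise. It is {\em weak} if $x_i<\tau+4\Delta$.

For a node $j$ of depth at least $w$, let $a_j$ be the average reward of the last $w$ nodes of the path ending at $j$. Let $A_i$ be the largest $a_j$ over the nodes $j$ of the current tree lying exactly $w$ levels below $i$, and define $A_i'$ in the same way with $2w$ levels. An empty maximum is $-\infty$. We call $i$ {\em deficient} if
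$$A_i\ge\tau+7\Delta\qquad\mbox{and}\qquad A_i'<A_i-2\varepsilon.$$
At each round, the algorithm applies the first of the following rules that is available, and settles the remaining choices in a fixed order.
\begin{enumerate}
\item Expand an open leaf.
\item {\em (Repair.)} Take a deficient node $i$ such that some leaf less than $2w$ levels below $i$ has reward at least $\tau-2\sigma\ell$. Among these leaves $j$, expand one for which $(i,j]$ contains the fewest weak nodes.
\item Expand a leaf of largest reward.
\end{enumerate}
The order used in a repair is that of limited discrepancy search \cite{HG95}, with weak nodes as discrepancies.

The reason for the cube root is the following. Rule 1 drops a good branch with probability about $p=e^{-\Delta^2/2\sigma^2}$ per node. The loss escapes repair only if another branch, whose value is lower by at most $4\varepsilon$, has forked off just before. Most forks lose nothing and yield an additional branch. Thus the number of branches is multiplied by a power of $1/p$ each time $4\varepsilon$ of value is given up, and it reaches $n$ within a total loss $\Delta$ when $(\Delta/\varepsilon)(\Delta^2/\sigma^2)$ is of order $\log n$.

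\begin{theorem}\label{thm:upper}
Under (\ref{eq:model}), threshold search with repairs satisfies
$$\frac{\E\bar R_n}{n}=O\Big(\delta+\sigma\sqrt{\log w}+(\bar\delta_w\,\sigma^2\log n)^{1/3}\Big).$$
\end{theorem}

\begin{proof}
Put $p\eqdef e^{-\Delta^2/2\sigma^2}$, $M\eqdef p^{-1/2}$ and $k^*\eqdef\lfloor4\sigma^2\ell/\Delta^2\rfloor$. Since $\log w\ge4$, we have $\Delta\ge4\delta+6\sigma$ and $\Delta^3\ge16\sigma^2\ell\varepsilon$. It follows that
\begin{equation}\label{eq:param}
p\le w^{-9/2},\quad 4\varepsilon\le\Delta,\quad 4k^*\varepsilon\le\Delta,\quad k^*\le\ell,\quad M^{k^*+1}>n.
\end{equation}
Call a node {\em good} if its value is at least $\tau+2\Delta$. The ancestors of a good node are good. Given $\tau$, and for nodes other than the root, each of the following events requires a noise of size $\Delta$ in a given direction, so has probability at most $p$:
\begin{itemize}
\item a given good node is closed;
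\item a given node that is not good fails to be weak;
\item a given node of value at least $\tau+6\Delta$ is weak.
\end{itemize}

\medskip\noindent{\em The event $\EE$.}
Let $S_i$ be the number of good nodes $j$ lying $0$ to $2w$ levels below $i$. Let $S_i'$ count those for which every node of $(i,j]$ is open. Put $Q\eqdef6wn$, and let $t^*$ be the first round $t\le n$ with $\sum_{s\le t}S_{i_s}\ge Q$, or $\infty$ if there is none. The node $i_t$ is {\em early} if $t<t^*$. The events $\{t<t^*\}$ and $\{t\le t^*\}$ belong to $\F_t$, and the sum of $S_i$ over the early nodes is less than $Q$.

Put $m_k\eqdef\mu^*-4k\varepsilon$. A {\em $k$-fork} is a node whose two children both have value at least $m_{k+1}$. A node is {\em unlucky} if, for one of its two children, the first $w$ nodes of the spine of that child include a closed good node.

Let $\EE$ be the event that the following five properties hold.
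\begin{enumerate}
\item[(a)] $|\xi_\circ|\le\Delta$, and the first $w$ nodes of the spine of the root are open.
\item[(b)] Either $t^*=\infty$ or $\sum_{t\le t^*}S'_{i_t}\ge Q/2$.
\item[(c)] For each early node $i$ and each good node $j$ at most $w$ levels below it, $|\sum_{u\in(i,j]}\xi_u|\le w\sigma/\ell$.
\item[(d)] For each expanded node $i$, each $d\ge1$ and each node $j$ lying $d$ levels below $i$, $|\sum_{u\in(i,j]}\xi_u|\le\sigma(2d+\ell)$.
\item[(e)] For each $0\le k\le k^*$ and each power of two $s\le2n$, at most $s/(4M)$ of the first $s$ expanded $k$-forks (or of all of them, if there are fewer) are unlucky.
\end{enumerate}

We bound the probabilities of failure, using freshness throughout. If $|\xi_\circ|\le\Delta$, then
\begin{equation}\label{eq:root}
\mu^*\ge\tau+\tfrac{35}{4}\Delta,
\end{equation}
so the root is good. Hence (a) fails with probability at most $(w+2)p$.

For (b), note that $\E[S_{i_t}-S'_{i_t}\mid\F_t]\le2wp\,S_{i_t}$, and consider
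$$X\eqdef\sum_{t\le\min(t^*,n)}\frac{S_{i_t}-S'_{i_t}}{\max(S_{i_t},Q)}.$$
The same sum with $S_{i_t}$ in the numerator is at most $2$, so $\E X\le4wp$. If (b) fails, the total $\Sigma=\sum_{t\le t^*}S_{i_t}$ is at least every denominator, and the numerators add up to more than $\Sigma/2$. Then $X>1/2$, which has probability at most $8wp$.

Property (c) fails with probability at most $2Qe^{-w/2\ell^2}\le12w\exp(w^{1/4}-\sqrt w/2)=O(1/w)$. Property (d) fails with probability at most $2n\sum_{d\ge1}2^de^{-2d-2\ell}\le1/n$. Finally, $i_t$ is unlucky with probability at most $2wp$ given $\F_t$. By Markov's inequality, each of the $O(\ell^2)$ conditions in (e) fails with probability at most $8wpM=8w\sqrt p$. With (\ref{eq:param}) and $w\ge\ell^4$, we obtain
\begin{equation}\label{eq:fail}
\P(\EE^c)=O(\ell^{-3}).
\end{equation}

For the next three steps, assume that $\EE$ holds and consider the start of a round $t\le n$ at which no leaf is open.

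\medskip\noindent{\em The window averages are accurate.}
We first check that all the nodes expanded so far are early. Since no leaf is open, every node counted by $S'_{i_s}$ with $s<t$ has been expanded, and it is counted for at most $2w+1\le3w$ indices $s$. Thus $\sum_{s<t}S'_{i_s}<3wn=Q/2$, and (b) gives $t\le t^*$.

Let $j$ be a node of the current tree lying $w$ levels below a node $i$. We claim that
\begin{equation}\label{eq:acc}
a_j\le\max(\mu_i,\tau+3\Delta)+\varepsilon,\qquad\mbox{and}\qquad a_j\ge\mu_j-\varepsilon\ \mbox{ if $j$ is good.}
\end{equation}
The biases along $(i,j]$ add up to at most $w\bar\delta_w$ in absolute value, and the values do not increase along the path. The second inequality thus follows from (c). For the first, split $(i,j]$ into $w-d$ good nodes followed by $d$ nodes that are not good. Apply (c) to the first part and, if $d\ge1$, apply (d) to the second. This gives
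$$wa_j\le(w-d)\mu_i+d(\tau+2\Delta+2\sigma)+w\bar\delta_w+w\sigma/\ell+\sigma\ell,$$
and the claim follows since $2\sigma\le\Delta$ and $\ell\le w/\ell$.

\medskip\noindent{\em Some node is deficient.}
Suppose not. Let $L_k$ be the number of leaves of value at least $m_k$, so that $L_0\ge1$. We show that $L_{k+1}\ge ML_k$ for $0\le k\le k^*$. By (\ref{eq:param}) this is a contradiction, because the tree has at most $n$ leaves.

Fix such a $k$, and note that $m_k\ge\tau+\frac{31}4\Delta$ by (\ref{eq:param}) and (\ref{eq:root}). The nodes of the current tree with value at least $m_{k+1}$ form a subtree in which each expanded node has one or two children. Hence the number $f$ of expanded $k$-forks equals $L_{k+1}-1$.

Let $z$ be a leaf with $\mu_z\ge m_k$. It is good and closed. We claim that it has a $k$-fork among its $w$ nearest strict ancestors. If its depth is less than $w$ and no strict ancestor is a $k$-fork, then $z$ is on the spine of the root, which (a) excludes. If its depth is at least $w$, let $i$ be its ancestor $w$ levels up. By (\ref{eq:acc}),
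$$A_i\ge a_z\ge m_k-\varepsilon\ge\tau+7\Delta.$$
As $i$ is not deficient, the tree contains a node $j$, lying $2w$ levels below $i$, with $a_j\ge m_k-3\varepsilon$. Let $u$ be the ancestor of $j$ at the depth of $z$. Since $m_{k+1}>\tau+3\Delta$, (\ref{eq:acc}) gives $\mu_u\ge m_{k+1}$. Moreover $u\ne z$, because $u$ is expanded. The last common ancestor of $u$ and $z$ is therefore a $k$-fork, at most $w$ levels above $z$.

Now let $v$ be the nearest $k$-fork strictly above $z$. Between $v$ and $z$, each node has a single child of value at least $m_{k+1}$. So $z$ is among the first $w$ nodes of the spine of a child of $v$, and $v$ is unlucky. Each $v$ arises in this way from at most two leaves. In particular $f\ge1$ as soon as $L_k\ge1$. Applying (e) with $f\le s<2f$, we conclude that
$$L_k\le2\cdot\frac{2f}{4M}\le\frac{L_{k+1}}{M}.$$

\medskip\noindent{\em A repair is available.}
Let $i$ be any deficient node. By (\ref{eq:acc}), $\mu_i\ge A_i-\varepsilon\ge\tau+6\Delta$. If the node of its spine lying $2w$ levels below it were in the tree, (\ref{eq:acc}) would give $A_i'\ge\mu_i-\varepsilon\ge A_i-2\varepsilon$. So this spine contains a leaf less than $2w$ levels below $i$. By (d), the reward of this leaf is at least $\mu_i-\delta-\sigma(2+\ell)\ge\tau-2\sigma\ell$. Rule 2 is thus available, and rule 3 is never used under $\EE$.

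Let $Y_i$ be the number of weak nodes among the $2w$ nodes that follow $i$ on its spine. The leaf just found is closed, so $Y_i\ge1$. Since this leaf is a candidate in rule 2, the leaf chosen for $i$ belongs to the set $\mathcal Z_i$ of nodes $j$, lying $1$ to $2w$ levels below $i$, such that $(i,j]$ contains at most $Y_i$ weak nodes.

\medskip\noindent{\em Repairs are rare.}
Let $N$ be the number of rounds that use rule 2 or rule 3. We have shown that, under $\EE$,
$$N\le\sum_{i\ \mathrm{early},\ \mu_i\ge\tau+6\Delta}|\mathcal Z_i|\,\one\{Y_i\ge1\}.$$
Consider one such node $i=i_t$, and condition on $\F_t$ and on the rewards of its spine. At most $S_i$ nodes of $\mathcal Z_i$ are good. Any other node $j$ of $\mathcal Z_i$ lies $d\ge1$ levels below its last good ancestor $g$, for which there are at most $S_i$ choices. The $d$ nodes of $(g,j]$ are off the spine, and each fails to be weak with probability at most $p\le1/8$. The number $V$ of weak nodes among them therefore satisfies $\P(V\le Y_i)\le8^{Y_i}\E\,8^{-V}\le8^{Y_i}4^{-d}$. Summing over the $2^d$ choices of $j$ and over $d$, we see that the conditional expectation of $|\mathcal Z_i|$ is at most $2S_i8^{Y_i}$. Next,
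$$\E\big[8^{Y_i}\one\{Y_i\ge1\}\mid\F_t\big]\le\tfrac87\big((1+7p)^{2w}-1\big)\le32wp.$$
Summing over the early nodes and using (\ref{eq:fail}), we get
\begin{equation}\label{eq:N}
\E N\le64wpQ+n\P(\EE^c)=O(n\ell^{-3}).
\end{equation}

\medskip\noindent{\em The regret.}
Put $D\eqdef10\Delta+\delta+|\xi_\circ|$, which is at least $\mu^*-\tau$. Let $W$ be the sum of $(|\xi_i|-2\sigma\ell)^+$ over the observed nodes. Whether or not $\EE$ holds, $\mu^*-x_{i_t}$ is at most $D$ under rule 1 and at most $D+2\sigma\ell$ under rule 2. Under rule 3 it is at most $D+2\sigma\ell+W$, because some leaf has value $\mu^*$. Also $x_{i_t}-\mu_{i_t}\le\delta+|\xi_{i_t}|$. There are at most $3n$ observed nodes, so freshness gives $\E\sum_t|\xi_{i_t}|\le3n\sigma$ and $\E W\le6n\int_{2\sigma\ell}^\infty e^{-x^2/2\sigma^2}dx\le\sigma$. Hence
$$\E\bar R_n\le n(10\Delta+2\delta+5\sigma)+2\sigma\ell\,\E N,$$
which is $O(n\Delta)$ by (\ref{eq:N}).
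\end{proof}

The choice $w=\lceil\ell^4\rceil$ gives the upper bound in (\ref{eq:main}). The proof does not use that the values are bounded.

\begin{remark}
Unbiased rewards give a regret per round $O(\sigma\sqrt{\log\log n})$. A decaying bias is almost as favorable. If $\delta_d\le\delta d^{-\alpha}$ with $0<\alpha<1$, the choice $w=\lceil\ell^{4/\alpha}\rceil$ gives $O(\delta+\sigma\sqrt{\log\log n})$, with a constant depending on $\alpha$. Up to constants, this covers the exponential and polynomial sequences proposed in \cite{CM07}.
\end{remark}

\begin{remark}
The horizon need not be known. Run the algorithm from the root with horizons $16,32,64,\dots$, replaying the stored rewards whenever it asks for a node that is already expanded. Each run has the law analyzed above, and the run with horizon $2^r$ leaves at least $2^r$ nodes expanded. Since gaps are non-negative, the upper bound in (\ref{eq:main}) changes only by a constant factor.
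\end{remark}

\section{Lower regret bounds for all algorithms}\label{sec:lower}

From now on $\delta_d=\delta$ and the noise is Gaussian with variance $\sigma^2$. The trees are drawn at random before the search begins, independently of the noise, so a bound on the average regret holds for at least one fixed tree. We begin with the terms $\delta$ and $\sigma$, for which the hidden path of \cite{ACHZ08} and a second moment suffice.

\begin{prop}\label{prop:path}
For $n\ge2$, $\RR_n(\delta,\sigma)\ge\min(1,\delta+\sigma/2)\,\big(1-O(\log n/n)\big)$.
\end{prop}

\begin{proof}
Give value $g=\min(1,\delta+\sigma/2)$ and mean reward $(g-\delta)^+\le\sigma/2$ to the nodes of a uniformly random branch. All other nodes have value and mean reward $0$. Let $\P_0$ be the law obtained by setting all the means to $0$, except that of the root. Whether a node $j$ of depth $d$ is expanded does not depend on the rewards strictly below it. Given that $j$ is on the branch, the other rewards have a density $\Lambda_j$ with respect to $\P_0$, and $\E_0\Lambda_j^2\le e^{d/4}$. By the Cauchy--Schwarz inequality, the optimal node of depth $d$ is expanded with probability
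$$2^{-d}\sum_j\E_0\big[\Lambda_j\one\{j\mbox{ is expanded}\}\big]\le2^{-d}\sqrt{2^de^{d/4}}\,\sqrt n\le0.81^d\sqrt n.$$
This probability is also at most $1$, so its sum over $d$ is $O(\log n)$. Every other expansion costs $g$.
\end{proof}

The main lower bound uses both kinds of error. The bias makes the optimal branches look like many decoys of slightly lower value. The noise occasionally makes a side branch look worthless when it is not. Useful side branches are so sparse that checking all those which look worthless costs more than it brings. The search therefore loses the optimal branches and is left with the decoys, inside which the same construction is repeated.

\begin{theorem}\label{thm:lower}
Let $\delta,\sigma>0$, $\Delta\in(0,1]$ and $K=\lceil\Delta/\delta\rceil$, and let $y\ge1$ be an integer. There is a random tree with $\mu^*=\Delta$ and $0\le\mu_i-\E x_i\le\delta$ such that, for every algorithm and every $n$, the number $Z_n$ of expanded nodes of value $0$ satisfies
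$$\E Z_n\ge\frac{n-n_0}{1+2^{7-y}},\qquad\mbox{where}\quad n_0\eqdef8y\exp\Big(K\Big(7+\frac{3y\Delta^2}{2\sigma^2}\Big)\Big).$$
\end{theorem}

\begin{proof}
Put
$$\kappa\eqdef\frac12\exp\Big(-\frac{y\Delta^2}{2\sigma^2}\Big),\qquad\lambda_k\eqdef\frac1{8y}\Big(\frac{\kappa^3}{96}\Big)^k.$$
Since $768<e^7$, we have $1/\lambda_K\le n_0$.

\medskip\noindent{\em Construction.}
We define random trees $\T_0,\dots,\T_K$ whose nodes carry integer labels, hidden from the algorithm. In $\T_0$ all the labels are $0$. For $k\ge1$, write $s=\lambda_{k-1}$ and $b=s(1+\kappa/2)$, and generate an auxiliary tree $\U_k$ as follows, all the choices being independent.
\begin{itemize}
\item The root has label $k$.
\item The left subtree is a copy of $\U_k$ with probability $1-s$, and a copy of $\T_{k-1}$ otherwise.
\item The right subtree is $\T_0$ with probability $1-b$. Otherwise, choose uniformly one of the $2^{y-1}$ paths of $y$ nodes that start at the right child, and call its last node $e$. Give label $k$ to this path, place a copy of $\U_k$ at $e$, and give label $0$ to the rest of the right subtree.
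\end{itemize}
The roots of the copies of $\U_k$ form a Galton--Watson process, whose offspring is a sum of two independent Bernoulli variables with parameters $1-s$ and $b$. It is supercritical. Its survival probability is the positive solution of $1-q=(1-(1-s)q)(1-bq)$, namely
\begin{equation}\label{eq:q}
q=\frac{b-s}{b(1-s)}\ge\frac{2\kappa}5.
\end{equation}
We define $\T_k$ as $\U_k$ conditioned on survival. It contains an infinite branch of label $k$.

Labels do not increase along a branch. Put $\eta=\Delta/K\le\delta$, and let $\mu_i$ be $\eta$ times the largest limiting label of a branch through $i$. Each value is then the maximum of those of the children, the root of $\T_K$ has value $\Delta$, and nodes of label $0$ have value $0$. From a node of label $k\ge1$ we can reach the root of a copy of $\U_k$ and then keep turning left. In doing so we either keep label $k$ forever or enter a copy of $\T_{k-1}$. The value of the node is thus $k\eta$ or $(k-1)\eta$. We give it mean reward $(k-1)\eta$, and give mean reward $0$ to label $0$. Almost every realization of $\T_K$ is then an admissible problem.

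\medskip\noindent{\em The gain.}
Let an expansion earn $1$ if the label is positive and $-2^{7-y}$ if it is $0$, and let $G$ be the total. For a random labelled tree $\T$, with the rewards just described, and for $\lambda>0$, define
$$\psi_m(\T,\lambda)\eqdef\sup\E e^{\lambda G}\ \ge1,$$
where the supremum is over the algorithms that make at most $m$ expansions and may stop at any time. Jensen's inequality gives $\psi_m(\T,\theta\lambda)\le\psi_m(\T,\lambda)^\theta$ for $0<\theta\le1$.

We also need the following fact. If an algorithm shares at most $m$ expansions between two independent trees $\T$ and $\T'$, in any adaptive order, then
\begin{equation}\label{eq:product}
\E e^{\lambda G}\le\psi_m(\T,\lambda)\,\psi_m(\T',\lambda).
\end{equation}
Indeed, let $V_m(h)$ be the best expected exponential of $\lambda$ times the future gain in $\T$ alone, after the history $h$ and with $m$ expansions left. Define $V_m'(h')$ for $\T'$ and $V_m''(h,h')$ for the pair in the same way. The two trees remain independent given the histories. We show $V''_m\le V_mV_m'$ by induction on $m$. Stopping yields $1$. An expansion in $\T$, with gain $g$ and new history $\tilde h$, yields at most $\E[e^{\lambda g}V_{m-1}(\tilde h)\mid h]\,V'_{m-1}(h')\le V_m(h)V'_m(h')$. The same holds for $\T'$. Averaging over the rewards of the two roots gives (\ref{eq:product}).

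We now prove by induction on $k$ that
\begin{equation}\label{eq:psi}
\psi_m(\T_k,\lambda_k)\le2\qquad\mbox{for all }m.
\end{equation}
For $k=0$ the gain is never positive. Let $k\ge1$, keep $s$ and $b$ as above, and put
$$u\eqdef\kappa/4,\qquad\lambda\eqdef s\kappa^2/48.$$
We first show, by induction on $m$, that $\psi_m(\U_k,\lambda)\le1+u$. This is clear for $m=0$. Assume it for $m$, and consider the two subtrees of the root of $\U_k$, each with a budget of $m$ expansions.

\medskip\noindent{\em The left subtree.}
By (\ref{eq:psi}) for $k-1$, we have $\psi_m(\T_{k-1},\lambda)\le2^{\lambda/s}\le1+\lambda/s$. Any algorithm on the left subtree thus satisfies
\begin{equation}\label{eq:left}
\E e^{\lambda G}\le(1-s)(1+u)+s(1+\lambda/s)=1+u-su+\lambda.
\end{equation}

\medskip\noindent{\em The right subtree.}
Fix an algorithm on this subtree. Write $\P_0$ for its law when the subtree is $\T_0$, and $\P_e$ for its law when the hidden path ends at $e$. Let $r_e=\P_0(e\mbox{ is expanded})$, and let $r$ be the average of $r_e$ over the $2^{y-1}$ possible endpoints.

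Under $\P_0$, expanding a fraction $\rho$ of these endpoints implies $G\le-64\rho$. By convexity,
$$\E_0e^{\lambda G}\le1-r(1-e^{-64\lambda}).$$

Whether $e$ is expanded is determined by the randomization of the algorithm and by the rewards that are not strictly below $e$. On these variables, $\P_e$ differs from $\P_0$ only by a shift $\nu=(k-1)\eta\le\Delta$ of the $y$ rewards on the path. If $X$ is their sum, the density is $\exp((\nu X-y\nu^2/2)/\sigma^2)$. It is at least $2\kappa$ on the event $X\ge0$, which has probability $1/2$ under $\P_0$. Therefore
$$\P_e(e\mbox{ is not expanded})\ge2\kappa\big(\tfrac12-r_e\big).$$
Under $\P_e$, the gain outside the subtree of $e$ is at most $y$. Condition on the variables just listed. If $e$ is not expanded, the gain in its subtree is $0$. If it is, the algorithm makes at most $m$ expansions in an independent copy of $\U_k$, whose root reward carries no information, and the induction hypothesis applies. Hence
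$$\E_ee^{\lambda G}\le e^{\lambda y}\big(1+u(1-\kappa+2\kappa r_e)\big)\le1+u(1-\kappa+2\kappa r_e)+4\lambda y,$$
where we used $e^{\lambda y}\le1+2\lambda y$ and the fact that the bracket is at most $2$. Since $b\le5s/4\le5/(32y)$, averaging over the two cases gives
$$\E e^{\lambda G}\le1+bu(1-\kappa)+\lambda+r\big[2\kappa bu-(1-b)(1-e^{-64\lambda})\big].$$
The last bracket compares what is found by checking the endpoints with what the checks cost. It is negative: $2\kappa bu\le\frac58s\kappa^2=30\lambda$, while $1-b\ge27/32$ and $64\lambda\le1/24$ give $(1-b)(1-e^{-64\lambda})\ge50\lambda$. As $b(1-\kappa)\le s(1-\kappa/2)$, we obtain
\begin{equation}\label{eq:right}
\E e^{\lambda G}\le1+su(1-\kappa/2)+\lambda.
\end{equation}

\medskip\noindent{\em Closing the inductions.}
An algorithm on $\U_k$ either stops at once or expands the root. By (\ref{eq:product}), (\ref{eq:left}) and (\ref{eq:right}),
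\begin{align*}
\psi_{m+1}(\U_k,\lambda)&\le e^\lambda\,(1+u-su+\lambda)\,\big(1+su(1-\kappa/2)+\lambda\big)\\
&\le(1+u)\exp\Big(3\lambda-\frac{su}{1+u}+su(1-\kappa/2)\Big)\\
&\le(1+u)\exp\big(3\lambda-su(\kappa/2-u)\big)=1+u.
\end{align*}
This ends the induction on $m$. Conditioning on survival multiplies the expectation of a non-negative variable by at most $1/q$. So (\ref{eq:q}) gives $\psi_m(\T_k,\lambda)\le4/\kappa\le2^{2/\kappa}$. Since $\lambda_k=\lambda\kappa/2$, Jensen's inequality yields (\ref{eq:psi}).

Finally, run any algorithm on $\T_K$ for $n$ rounds. Its gain is at least $n-(1+2^{7-y})Z_n$, and (\ref{eq:psi}) implies $\E G\le(\log2)/\lambda_K\le n_0$.
\end{proof}

We can now state the conclusion announced in the introduction.

\begin{theorem}
The bounds (\ref{eq:main}) hold for all $\delta\ge0$, $\sigma>0$ and all $n$ larger than an absolute constant. Moreover, for all fixed $\delta,\sigma>0$,
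$$\lim_{n\to\infty}\RR_n(\delta,\sigma)=1.$$
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $\bar R_n\le n$. For the lower bound, let $\Delta=\min\{1,\frac15(\delta\sigma^2\log n)^{1/3}\}$. If $\Delta\le\max(\delta,\sigma)$, Proposition \ref{prop:path} suffices. Otherwise the left side of (\ref{eq:main}) is at most $7\Delta$, and we apply Theorem \ref{thm:lower} with $y=7$. Here $K\le2\Delta/\delta$ and $\Delta\ge\sigma$, so
$$n_0\le56\exp\big(35\Delta^3/(\delta\sigma^2)\big)\le56\,n^{0.28}.$$
Thus $\E\bar R_n\ge\Delta\,\E Z_n\ge n\Delta/4$ for large $n$.

For the limit, Theorem \ref{thm:lower} with $\Delta=1$ gives $\liminf_n\RR_n(\delta,\sigma)\ge1/(1+2^{7-y})$ for every $y$.
\end{proof}

\begin{remark}
The tree of Theorem \ref{thm:lower} does not depend on $n$. By (\ref{eq:psi}), the gain after $n$ rounds exceeds $2\log n/\lambda_K$ with probability at most $2/n^2$. For any algorithm that runs indefinitely, the Borel--Cantelli lemma then gives $\liminf_nZ_n/n\ge1/(1+2^{7-y})$ almost surely. With $\Delta=1$ and $y=14$, the root has value $1$ and eventually more than $99\%$ of the expanded nodes have value $0$.
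\end{remark}

\section{Conclusion}

An accurate evaluator does not replace smoothness in a growing tree. Bias alone costs at most $2\delta$ per round, and noise alone at most $O(\sigma\sqrt{\log\log n})$. Together they cost an additional $(\delta\sigma^2\log n)^{1/3}$, because the noise loses good branches and the bias hides the loss. Comparing successive window averages with each other, and repairing the tree where they disagree, is enough to attain this rate.

The two bounds in (\ref{eq:main}) differ, by a factor of at most $O(\sqrt{\log\log n})$, when the bias is zero or extremely small. In particular, we do not know whether unbiased rewards allow a regret per round $O(\sigma)$ at all horizons. It also remains to remove the knowledge of $\delta$ and $\sigma$ from the algorithm.

\begin{thebibliography}{BMSS11}
\small

\bibitem[ACHZ08]{ACHZ08}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni.
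Searching for a trail of evidence in a maze.
{\em Annals of Statistics}, 36(4):1726--1757, 2008.

\bibitem[BFKR21]{BFKR21}
L.~Boczkowski, U.~Feige, A.~Korman, and Y.~Rodeh.
Navigating in trees with permanently noisy advice.
{\em ACM Transactions on Algorithms}, 17(2), 2021.

\bibitem[BGV19]{BGV19}
P.~L. Bartlett, V.~Gabillon, and M.~Valko.
A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption.
In {\em Algorithmic Learning Theory}, 2019.

\bibitem[BMSS11]{BMSS11}
S.~Bubeck, R.~Munos, G.~Stoltz, and Cs.~Szepesv\'ari.
$\mathcal X$-armed bandits.
{\em Journal of Machine Learning Research}, 12:1655--1695, 2011.

\bibitem[CC26]{CC26}
P.~Chen and X.~Chen.
Two-fidelity best-action identification for stochastic minimax tree.
arXiv:2606.01708, 2026.

\bibitem[CM07]{CM07}
P.-A. Coquelin and R.~Munos.
Bandit algorithms for tree search.
INRIA research report, arXiv:cs/0703062, 2007.

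\bibitem[Cou06]{Coulom06}
R.~Coulom.
Efficient selectivity and backup operators in Monte-Carlo tree search.
In {\em Computers and Games}, 2006.

\bibitem[HG95]{HG95}
W.~D. Harvey and M.~L. Ginsberg.
Limited discrepancy search.
In {\em International Joint Conference on Artificial Intelligence}, 1995.

\bibitem[JB67]{JB67}
I.~M. Jacobs and E.~R. Berlekamp.
A lower bound to the distribution of computation for sequential decoding.
{\em IEEE Transactions on Information Theory}, 13(2):167--174, 1967.

\bibitem[Jel69]{Jelinek69}
F.~Jelinek.
Fast sequential decoding algorithm using a stack.
{\em IBM Journal of Research and Development}, 13(6):675--685, 1969.

\bibitem[LSW20]{LSW20}
T.~Lattimore, Cs.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In {\em International Conference on Machine Learning}, 2020.

\bibitem[OM24]{OM24}
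L.~Orseau and R.~Munos.
Super-exponential regret for UCT, AlphaGo and variants.
arXiv:2405.04407, 2024.

\bibitem[S$^+$17]{Silver17}
D.~Silver et al.
Mastering the game of Go without human knowledge.
{\em Nature}, 550:354--359, 2017.

\bibitem[SXX20]{SXX20}
D.~Shah, Q.~Xie, and Z.~Xu.
Non-asymptotic analysis of Monte Carlo tree search.
In {\em ACM SIGMETRICS}, 2020. arXiv:1902.05213.

\end{thebibliography}

\end{document}
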